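\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\sqr}{\mathsf{Sqr}}
\newcommand{\prd}{\mathsf{Prd}}
\newcommand{\pwr}{\mathsf{Pwr}}
\newcommand{\pnm}{\mathsf{Pnm}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

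\begin{document}
\title{A Sharp Approximation Theory For Neural Network Polynomials of Unrestricted Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network polynomial, in the sense of \citet{rpn}, is a linear combination of ReLU networks that imitate $1,x,x^2,\dots$ by repeated use of one product network of accuracy $\ve$. We ask what these objects can approximate on $[-1,1]$ when $\ve$ is fixed but the degree and the coefficients are unrestricted. We prove that a neural network polynomial which is bounded on $[0,1]$ obeys Cauchy estimates, as if it were a holomorphic function of size $\mathcal{O}(1/\ve)$ inside the unit disc. The Weierstrass theorem therefore fails, and we determine by how much as $\ve\to0$. The highest attainable frequency is asymptotic to $\frac4\pi\ln(1/\ve)$. The best error is asymptotic to $\pi^2/(8\ln(1/\ve))$ for the class of $1$-Lipschitz functions, and to $\pi\beta/(4\ln(1/\ve))$ for $|x|$, where $\beta$ is Bernstein's constant. Errors of order $\ve^\theta$ correspond to analytic continuation into a lens of angle $\pi\theta$, and only affine functions can have error $o(\ve)$.
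\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

Many approximation theorems for deep ReLU networks are proved in two steps. The target is replaced by a polynomial, and each multiplication in that polynomial is replaced by the product network of \citet{yarotsky}. \citet{rpn} propose to study the outcome of the second step as an algebraic object. From a product network $\prd^{q,\ve}$ they build the powers $\pwr_n^{q,\ve}$, and they call the linear combinations of these powers \emph{neural network polynomials}.

The name invites a comparison with the Weierstrass theorem. \emph{If the product network is fixed, while the degree and the coefficients are arbitrary, how closely can neural network polynomials approximate a given $f\in C[-1,1]$?} We denote the infimum of the uniform errors by $\E_\ve(f)$. In the language of learning, the hidden layers are frozen, they supply infinitely many features, and the output layer is trained perfectly.

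The available estimates bound the distance between a polynomial and its network by the accuracy of the product times a norm of the coefficients. Estimates of this kind appear in \citet{ops}, in \citet{epgb}, and, with tight bounds on each product, in Lemma 4.6 of \citet{hlx}. They leave open whether the errors of different powers can be made to cancel, or can even be put to use. Counting parameters or linear pieces cannot decide this, because the degree is unbounded. In fact, neural network polynomials interpolate arbitrary data on a grid whose spacing is of order $\sqrt\ve$. We know of no earlier lower bound for $\E_\ve(f)$.

We prove the following, with all limits taken as $\ve\to0$.
\begin{enumerate}[label=\arabic*.]
\item For each $\rho<1$, the coefficients of a neural network polynomial bounded by $1$ on $[0,1]$ satisfy $\sum_n|c_n|\rho^n\les C/\ve$, whatever the degree (Theorem \ref{thm:cauchy}).
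\item The rate $\E_\ve(f)=\mathcal{O}(\ve^\theta)$ is governed by analytic continuation into a lens with vertices $\pm1$, and the rates saturate at $\theta=1$ (Theorem \ref{thm:lens}). For example, $\E_\ve(e^x)\asymp\ve$, while for Runge's function
\[
\E_\ve\Big(\frac1{1+25x^2}\Big)=\ve^{\frac4\pi\arctan\frac15+o(1)}=\ve^{0.2513\ldots+o(1)}.
\]
\item Neural network polynomials behave like band-limited functions of bandwidth $\frac4\pi\ln(1/\ve)$ (Theorem \ref{thm:band}). This gives sharp constants (Corollary \ref{cor:constants}), such as
\[
\E_\ve(|x|)\sim\frac{\pi\beta}{4\ln(1/\ve)},\qquad \sup_{\operatorname{Lip}(f)\les1}\E_\ve(f)\sim\frac{\pi^2}{8\ln(1/\ve)}.
\]
\end{enumerate}

The closest earlier work is as follows. \citet{hlx} identify the product network with a finite element interpolant of $xy$, and this is our starting point. Their Theorem 3.2 is a rigidity statement for a different system, the sawtooth functions inside the squaring network. Section 2.3 of \citet{os} argues in favour of Chebyshev over monomial emulation by comparing upper bounds. For the powers $\pwr_n^{q,\ve}$, our results show that no choice of coefficients closes this gap. For monomials in floating point arithmetic, \citet{shenserkh} prove upper bounds and observe numerically that the error stagnates.

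Our first result comes from isolating single breakpoints of the network. The other two are deduced from it with classical tools: the two-constants theorem, used as in stable analytic continuation \citep{trefethen}, the substitution $x=\tanh s$ of sinc methods \citep{stenger}, and Bernstein's passage from polynomials to entire functions of exponential type (see \citealp{lubinsky}). Approximation with restricted coefficients is also a classical subject, see for instance \citet{stafney}. There the restriction is a hypothesis, whereas here the network forces it.

Section \ref{sec:main} sets up the networks and states the results, and Section \ref{sec:future} lists what remains open. All proofs are in the Appendix.

\section{Building up towards $\E_\ve$}\label{sec:main}

We fix $q\in(2,\infty)$ throughout. The letters $C$ and $c$ denote positive constants that may depend on $q$ and on other quantities fixed in a statement, but never on $\ve$ or on a degree. We write $\|\cdot\|_I$ for the supremum norm on $I$, and $\|\cdot\|=\|\cdot\|_{[-1,1]}$. All functions to be approximated are real-valued.

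\subsection{The $\prd^{q,\ve}$ and $\pwr_n^{q,\ve}$ Networks}

We need only the functions that the networks instantiate under the ReLU activation. The squaring and product networks are those of \citet{rpn}, who follow \citet{grohs}.\footnote{The display defining $\prd^{q,\ve}$ in the main text of \citet{rpn} has $\Phi$ where the corresponding lemma in their appendix has $\sqr^{q,\delta}$. We use the version in their appendix, for which their error bound is proved.}

\begin{definition}[The $\prd^{q,\ve}$ Network]\label{def:prd}
Let $\ve>0$, $\delta=\ve(2^{q-1}+1)^{-1}$, and $\alpha=(\delta/2)^{1/(q-2)}$. Let $M$ be the least positive integer with $4^{-M-1}\les\alpha^2\delta$, and put $h=2^{-M}/\alpha$. The network $\sqr^{q,\delta}$ instantiates a function $S$ which agrees on $[-1/\alpha,1/\alpha]$ with the piecewise linear interpolant of $x^2$ on the grid $h\Z$. The network $\prd^{q,\ve}$ has depth $M+1$ and instantiates
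\[
F(x,y)=\tfrac12\big(S(x+y)-S(x)-S(y)\big).
\]
\end{definition}

We always take $\ve<1$ so small that $1/\alpha\ges3$ and $h\les1/4$. By the minimality of $M$,
\begin{equation}\label{eq:h}
\delta<h^2\les4\delta,\qquad\text{so that}\qquad h^2\asymp\ve .
\end{equation}

\begin{definition}[The $\pwr_n^{q,\ve}$ Networks]
The network $\pwr_0^{q,\ve}$ is the constant $1$. The network $\pwr_{n+1}^{q,\ve}$ applies $\prd^{q,\ve}$ to a copy of the input and the output of $\pwr_n^{q,\ve}$. Their instantiations are thus
\[
p_0(x)=1,\qquad p_{n+1}(x)=F\big(x,p_n(x)\big).
\]
\end{definition}

\begin{lemma}\label{lem:basic}
Let $n\in\N_0$ and $x\in[-1,1]$. Then:
\begin{enumerate}
\item $|p_n(x)|\les2$,
\item $|p_n(x)-x^n|\les nh^2/4$, and
\item $p_n(x)=x^n$ whenever $x\in h\Z$.
\end{enumerate}
\end{lemma}

For dyadic $h$ this is essentially contained in Section 4 of \citet{hlx}. A short proof is in Appendix \ref{app:prd}.

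\subsection{Neural Network Polynomials and Their Coefficients}

\begin{definition}[Best Approximation by $\pnm^{q,\ve}$ Networks]
Let $Q(z)=\sum_{n=0}^Nc_nz^n$ be a real polynomial. The neural network polynomial $\pnm^{q,\ve}_{N,(c_0,\dots,c_N)}$ instantiates the function
\[
\wt Q=\sum_{n=0}^Nc_np_n .
\]
For $f\in C[-1,1]$ we set $\E_\ve(f)=\inf_Q\|f-\wt Q\|$, where $Q$ ranges over the real polynomials of all degrees.
\end{definition}

Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:emul}
\|\wt Q-Q\|\les\frac{h^2}4\sum_nn|c_n|,\qquad\text{and}\qquad \wt Q=Q\ \text{ on } h\Z\cap[-1,1].
\end{equation}
A bound for an ordinary polynomial on $[0,1]$ places no limit on any $c_n$ with $n\ges1$ when the degree is free. For neural network polynomials the situation is different.

\begin{theorem}[Cauchy Estimates]\label{thm:cauchy}
Let $\rho\in(0,1)$, $\lambda=\rho^{1/8}$, and $\gamma>0$. There is a constant $C$ such that the following hold for all sufficiently small $\ve$, uniformly over all real polynomials $Q=\sum_nc_nz^n$ and all $f\in C^2[0,\lambda]$:
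\begin{enumerate}
\item $\displaystyle\sum_{n\ges3}|c_n|\rho^n\les C\ve^{-1}\|\wt Q-f\|_{[0,\lambda]}+\gamma\|f''\|_{[0,\lambda]}$,
\item $\displaystyle\sum_{n\ges0}|c_n|\rho^n\les C\big(\ve^{-1}\|\wt Q-f\|_{[0,\lambda]}+\|f\|_{[0,\lambda]}+\|f''\|_{[0,\lambda]}\big)$, and
\item $\displaystyle\max_{|z|\les\rho}|Q(z)|\les\sum_{n\ges0}|c_n|\rho^n\les C\ve^{-1}\|\wt Q\|_{[0,1]}$.
\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{app:kink} and \ref{app:cauchy}, and its idea is as follows. Let $b$ be a grid point with $b^k$ somewhat smaller than $h$. At a distance of about $b^k$ to the left of $b$, the $(k+1)$-st multiplication creates a breakpoint. Near this point every later multiplication is exactly a multiplication by $a=b-h$. The slope of $\wt Q$ therefore jumps by about $h$ times the Horner sum $\sum_{n>k}c_na^{n-k-1}$. If no other breakpoint is close, a second difference of $\wt Q$ measures the jump, and two consecutive Horner sums determine a coefficient.

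\subsection{Analytic Functions, $\mathsf{Xpn}_n^{q,\ve}$, and Lenses}

\begin{definition}[The Lenses $\Lambda_\theta$]
For $|z|<1$ and $\theta\in(0,1]$ let
\[
\omega(z)=\frac4\pi\,|\im\artanh z|,\qquad \Lambda_\theta=\{z:|z|<1,\ \omega(z)<\theta\}.
\]
\end{definition}

The set $\Lambda_\theta$ is the conformal image of the strip $|\im s|<\pi\theta/4$ under $\tanh$. It is bounded by two circular arcs that meet at $\pm1$ at the angle $\pi\theta$, and $\Lambda_1$ is the unit disc. These lenses play the part that Bernstein's ellipses play for ordinary polynomials.

\begin{theorem}\label{thm:lens}
Let $f\in C[-1,1]$ and $\theta\in(0,1]$. The following hold as $\ve\to0$.
\begin{enumerate}
\item If $f$ extends holomorphically to a neighbourhood of $\overline{\Lambda_\theta}$, then $\E_\ve(f)=\mathcal{O}(\ve^\theta)$, and degree $\mathcal{O}(\ln(1/\ve))$ suffices.
\item If $\E_\ve(f)=\mathcal{O}(\ve^\theta)$, then $f$ extends holomorphically from $(-1,1)$ to $\Lambda_\theta$.
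\item If $f$ is $C^2$ on $(-1,1)$ and is not affine, then $\liminf\E_\ve(f)/\ve>0$.
\item Let $f$ be a rational function with at least one pole in the open unit disc, and let $\theta_f$ be the least value of $\omega$ at such a pole. Then $\E_\ve(f)=\ve^{\theta_f+o(1)}$.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:lens} for the proof. For $f$ analytic near $[-1,1]$, Items (i) and (ii) determine the supremum of the attainable exponents $\theta\les1$. By Items (ii) and (iii), a continuous function with $\E_\ve(f)=o(\ve)$ is affine.

\begin{remark}
The network $\mathsf{Xpn}_n^{q,\ve}$ of \citet{rpn} uses the Taylor coefficients of $e^x$. By \eqref{eq:emul} its error on $[-1,1]$ is $\mathcal{O}(\ve)$ once $n!\ges1/\ve$, and by Item (iii) no other coefficients improve this order. Item (iii) also shows that the bounds $\mathcal{O}(\ve^{2q(n-1)})$ in that paper cannot be read as rates for $\ve\to0$.
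\end{remark}

\subsection{Bandwidth, Cosines, and the Absolute Value}

\begin{definition}[Bandwidth]
We put
\[
\sigma=\sigma(\ve)=\frac4\pi\ln\frac1\ve .
\]
For $g\in C(\R)$ and $\tau>0$, let $\dist_\tau(g)$ be the infimum of $\|g-U\|_\R$ over all entire functions $U$ of exponential type at most $\tau$.
\end{definition}

The next theorem says that all frequencies below $\sigma$ are available, and that near the origin nothing more is.

\begin{theorem}\label{thm:band}
\leavevmode
\begin{enumerate}
\item Let $\tau\in(0,1)$. There are $C,c>0$ such that $\E_\ve(U)\les CA\ve^c$ for every $A>0$ and every entire $U$ that is real on $\R$ and satisfies $|U(z)|\les Ae^{\tau\sigma|\im z|}$ for $|z|\les2$.
\item Let $\ve_j\to0$, $\sigma_j=\sigma(\ve_j)$, and $A>0$. Let $f_j\in C[-1,1]$ satisfy $|f_j(x)|\les A(1+\sigma_j|x|)$, and suppose that $f_j(t/\sigma_j)\to g(t)$ locally uniformly on $\R$. Then
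\[
\liminf_{j\to\infty}\E_{\ve_j}(f_j)\ges\dist_1(g).
\]
\end{enumerate}
\end{theorem}

Let $T_n$ be the Chebyshev polynomial of degree $n$. Let $\beta=0.28016\ldots$ be Bernstein's constant \citep{varga}, the limit of $n$ times the distance in $C[-1,1]$ from $|x|$ to the polynomials of degree at most $n$.

\begin{corollary}\label{cor:constants}
The following hold as $\ve\to0$.
\begin{enumerate}
\item $\sigma\,\E_\ve(|x|)\to\beta$.
\item $\sigma\sup\{\E_\ve(f):f\text{ is $1$-Lipschitz}\}\to\pi/2$.
\item $\E_\ve(\cos(\kappa\sigma x))$ tends to $0$ if $0<\kappa<1$, and to $1$ if $\kappa>1$.
\item If $n=n(\ve)$ and $n/\sigma\to\kappa$, then $\E_\ve(T_n)$ tends to $0$ if $\kappa<1$, and to $1$ if $\kappa>1$.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix \ref{app:band}. The limit $1$ in Items (iii) and (iv) is the error of the zero function.

\begin{remark}
The best coefficients for a polynomial target need not be its own. The absolute values of the coefficients of $T_n$ sum to at most $(1+\sqrt2)^n$, and $|T_n(i\rho)|^{1/n}\to\rho+\sqrt{1+\rho^2}$. By \eqref{eq:emul} and Theorem \ref{thm:cauchy}, the error $\|\wt{T_n}-T_n\|$ therefore passes from $0$ to $\infty$ as $n/\ln(1/\ve)$ crosses $1/\ln(1+\sqrt2)=1.134\ldots$. Optimal coefficients move the threshold to $4/\pi=1.273\ldots$, and no further.
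\end{remark}

\subsection{The Same Product in a Chebyshev Recursion}

The logarithmic rates are caused by the powers, and not by the product network alone. We record a simple variant of the Chebyshev emulation of \citet{os} for comparison.

\begin{lemma}\label{lem:cheb}
Let $u_0=1$, $u_1=x$, and $u_{n+1}=2F(x,u_n)-u_{n-1}$. Every $1$-Lipschitz function on $[-1,1]$ is within $C\ve^{1/4}$ of a linear combination of the $u_n$.
\end{lemma}

The proof is in Appendix \ref{app:cheb}. The depth of $\prd^{q,\ve}$ is of order $\ln(1/\ve)$. To approximate $|x|$ within $\eta$, neural network polynomials thus need a product network of depth at least $c/\eta$, while depth $\mathcal{O}(\ln(1/\eta))$ suffices in the Chebyshev recursion.

\section{Future Work}\label{sec:future}

We leave two questions open.
\begin{enumerate}[label=\arabic*.]
\item Our lower bounds persist on every interval containing $[-1,1]$, but they need not be sharp there. For $|x|>1$ the powers leave the range $[-1/\alpha,1/\alpha]$ in which the squaring network is accurate. What replaces the lenses, and how does it depend on $q$?
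\item Theorem \ref{thm:cauchy} uses the particular product $F$, and the fact that each power is computed from the previous one. Does the constant $4/\pi$ survive for other product networks, or for powers computed along a binary tree?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{The $\prd^{q,\ve}$ and $\pwr_n^{q,\ve}$ Networks}\label{app:prd}

The following is a form of Theorem 4.1 in \citet{hlx}.

\begin{lemma}\label{lem:prd}
Let $|x|\les1$ and $|y|\les2$. Write $x=b-t$ and $y=v+w$, where $b,v\in h\Z$ and $t,w\in[0,h]$. Then:
\begin{enumerate}
\item $F(x,y)=by-tv-h\min\{t,w\}$,
\item $0\les xy-F(x,y)\les h^2/4$, and $F(x,y)=xy$ if $x\in h\Z$ or $y\in h\Z$,
\item $F(x,\cdot)$ is monotone on $[-2,2]$, with slopes in $\{b-h,b\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-3,3]$ we have $S(x)=x^2+B(x)$, where $B$ is $h$-periodic and $B(t)=|t|(h-|t|)$ for $|t|\les h$. Hence
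\[
F(x,y)-xy=\tfrac12\big(B(w-t)-B(t)-B(w)\big)=tw-h\min\{t,w\}.
\]
Since $xy=by-tv-tw$, this proves Item (i). The right-hand side equals $-\min\{t,w\}(h-\max\{t,w\})$, which proves Item (ii). The slopes in Item (iii) are read off from Item (i). They are consecutive multiples of $h$, so they do not have opposite signs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $Y=h\lceil1/h\rceil\in[1,2]$. The map $F(x,\cdot)$ is monotone and $F(x,\pm Y)=\pm xY$, so it maps $[-Y,Y]$ into itself. This proves Item (i). Items (ii) and (iii) now follow by induction from Item (ii) of Lemma \ref{lem:prd}.
\end{proof}

\subsection{Isolating a Breakpoint}\label{app:kink}

In this subsection we fix $\lambda\in(0,1)$ and put
\[
L=\frac2{1-\lambda},\qquad K=2(1+L),\qquad \mu=\frac{1-\lambda}K .
\]
For $y>0$ let $w(y)$ be the number in $(0,h]$ with $y-w(y)\in h\Z$. For $Q=\sum_nc_nz^n$ let
\[
H_m(z)=\sum_{n\ges m}c_nz^{n-m}.
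\]
We write $\Delta^2_\eta f(x)=f(x+\eta)-2f(x)+f(x-\eta)$ and $y_+=\max\{y,0\}$.

\begin{definition}[Regular Grid Points]
Let $k\in\N$. A point $b\in h\Z\cap[h,\lambda]$ is \emph{$k$-regular} if:
\begin{enumerate}[label=(\alph*)]
\item $Kb^k\les h$,
\item $w(1)\notin[b^k/K,\,2b^k]$, and
\item $w(b^j)\ges Kb^k$ for every $j\in\{1,\dots,k-1\}$ with $b^j>h$.
\end{enumerate}
\end{definition}

Since $w(b)=h$, the case $j=1$ of (c) follows from (a).

\begin{lemma}\label{lem:kink}
Let $b$ be $k$-regular and $a=b-h$. There are $x_*$ and $\eta$ with $[x_*-\eta,x_*+\eta]\subseteq[a,b]$ and $\mu b^k/K\les\eta\les b^k$ such that every real polynomial $Q$ satisfies
\[
|\Delta_\eta^2\wt Q(x_*)|\ges h\eta\,|H_{k+1}(a)|.
\]
\end{lemma}

\begin{proof}
For $t\in[0,h]$ put $y_j(t)=p_j(b-t)$. By Lemma \ref{lem:prd}, the function $F(b-t,y)$ on $[0,h]\times[0,1]$ vanishes at $y=0$. It is nondecreasing and $\lambda$-Lipschitz in $y$, and it is nonincreasing and $2$-Lipschitz in $t$. Since $\lambda L+2=L$, induction shows that each $y_j$ is nonincreasing and $L$-Lipschitz, with
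\[
0\les y_j(t)\les y_j(0)=b^j .
\]
If $b^j\les h$, we may take $v=0$ in Lemma \ref{lem:prd}, and we obtain
\begin{equation}\label{eq:small}
y_{j+1}=by_j-h\min\{t,y_j\}=ay_j+h(y_j-t)_+\les\lambda y_j .
\end{equation}
By (a), this applies to all $j\ges k$.

The function $y_k(t)-t$ is strictly decreasing, and it has a zero $t_*$ with $b^k/(1+L)\les t_*\les b^k$. Put $\eta=\mu t_*$, $x_*=b-t_*$, and $I=[t_*-\eta,t_*+\eta]$. Since $\mu\les1/2$,
\[
I\subseteq[t_*/2,\,2t_*]\subseteq[b^k/K,\,2b^k]\subseteq[0,h].
\]
For $t\in I$ we have $|y_k(t)-t|\les(1+L)\eta=(1-\lambda)t_*/2\les(1-\lambda)t$. As $2-\lambda\les1/\lambda$, this gives
\begin{equation}\label{eq:window}
\lambda t\les y_k(t)\les t/\lambda\qquad(t\in I).
\end{equation}

We claim that $y_0,\dots,y_k$ are affine on $I$. This is clear for $y_0$. It holds for $y_1$ by (b), because the only possible breakpoint of $y_1$ is $t=w(1)$. Now let $1\les j<k$, and suppose that $y_j$ is affine on $I$.

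\textbf{Case 1: $b^j>h$.} Put $v=b^j-w(b^j)$. For $t\in I$, condition (c) gives $(1+L)t\les Kb^k\les w(b^j)$. Hence
\[
t\les w(b^j)-Lt\les y_j(t)-v\les h ,
\]
and Lemma \ref{lem:prd} yields $y_{j+1}=by_j-(v+h)t$ on $I$.

\textbf{Case 2: $b^j\les h$.} By \eqref{eq:small} and \eqref{eq:window} we have $y_j\ges y_k/\lambda\ges t$ on $I$. Hence $y_{j+1}=by_j-ht$ on $I$.

In both cases $y_{j+1}$ is affine on $I$, which proves the claim.

For $j>k$, \eqref{eq:small} and \eqref{eq:window} give $y_j\les\lambda y_k\les t$ on $I$, and so $y_{j+1}=ay_j$ there. For $t\in I$ we conclude that
\[
\wt Q(b-t)=\sum_{n\les k}c_ny_n(t)+H_{k+1}(a)\Big(ay_k(t)+h\big(y_k(t)-t\big)_+\Big).
\]
On $I$ we have $y_k(t)-t=s(t_*-t)$ for some $s\ges1$. The affine terms have second difference zero, and therefore $\Delta_\eta^2\wt Q(x_*)=sh\eta H_{k+1}(a)$.
\end{proof}

To find regular points we use two standard facts. The first is van der Corput's estimate \citep[Theorem 2.2]{gk}: if $\phi$ is real and $C^2$ on an interval $I$ of length $|I|\ges1$, and $0<\xi\les\phi''\les A\xi$ on $I$, then
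\[
\Big|\sum_{m\in I\cap\Z}e^{2\pi i\phi(m)}\Big|\les C\big(A|I|\xi^{1/2}+\xi^{-1/2}\big).
\]
The second is the Erd\H{o}s--Tur\'an inequality \citep[Chapter 2, Theorem 2.5]{kn}: for every $s_0\in\N$, the discrepancy modulo $1$ of $x_1,\dots,x_n$ is at most
\[
C\Big(\frac1{s_0}+\sum_{s=1}^{s_0}\frac1{sn}\Big|\sum_{m=1}^ne^{2\pi isx_m}\Big|\Big).
\]
In both facts $C$ is absolute.

\begin{lemma}\label{lem:regular}
There is $\gamma_0=\gamma_0(\lambda)>0$ with the following property. Let $0<\gamma\les\gamma_0$, and let $h$ be sufficiently small in terms of $\lambda$ and $\gamma$. Then for every $k\ges2$ there is a point $b$ that is both $k$-regular and $(k+1)$-regular and satisfies
\begin{equation}\label{eq:bk}
\gamma^3\lambda^{4k}h\les b^k\les\gamma\lambda^kh .
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu=(1-\lambda)/4$. Choose an integer $J\ges3$ with $\lambda^{J-1}/(1-\lambda)\les\nu$, and then choose $\gamma_0$ with
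\begin{equation}\label{eq:gamma}
K\gamma_0\Big(J+\sup_{k\in\N}k\lambda^k\Big)\les\nu .
\end{equation}
In particular $\gamma<1/(2K)$.

We first deal with (a) and (b). For $i=1,2,3$ let $X_i=\lambda^i(\gamma^ih)^{1/k}\les\lambda$ and $I_i=[\lambda X_i,X_i]$. Each $b\in I_i$ satisfies
\[
\gamma^i\lambda^{(i+1)k}h\les b^k\les\gamma^i\lambda^{ik}h .
\]
This implies \eqref{eq:bk}, and it implies (a) for both $k$ and $k+1$. If $b\in I_i$ and $b'\in I_{i'}$ with $i<i'$, then $(b'/b)^{k+1}\les(b'/b)^k\les\gamma<1/(2K)$. So (b) cannot fail at both $b$ and $b'$ for the same exponent. Each of the exponents $k$ and $k+1$ therefore rules out at most one of the three intervals. We fix an interval $[\lambda X,X]$ among them on which (b) holds for both exponents.

We turn to (c). Put $N=X/h$ and $\zeta=K\gamma\lambda^k$. Since $k\ges2$, we have $N\ges\lambda^3\gamma^{3/2}h^{-1/2}$, which tends to infinity uniformly in $k$. Let $\phi_j(m)=(mh)^j/h$. Call an integer $m\in[\lambda N,N]$ \emph{$j$-bad} if $\phi_j(m)\in(\ell,\ell+\zeta]$ for some integer $\ell\ges1$. If $m$ is not $j$-bad and $b=mh$ has $b^j>h$, then $w(b^j)>\zeta h\ges Kb^k\ges Kb^{k+1}$. It thus suffices to find an $m$ that is not $j$-bad for any $j\in\{2,\dots,k\}$.

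Put $R=\phi_j(N)=NX^{j-1}$. The inverse of $\phi_j$ is the concave function $y\mapsto N(y/R)^{1/j}$. The $j$-bad integers therefore lie in at most $R$ intervals, whose total length is at most
\[
\zeta NR^{-1/j}\sum_{1\les\ell\les R}\frac{\ell^{1/j-1}}j\les\zeta N .
\]
Consequently
\begin{equation}\label{eq:count}
\#\{m:m\text{ is $j$-bad}\}\les N(\zeta+X^{j-1}).
\end{equation}

\textbf{Case 1: $X\les\nu(1-\lambda)$.} Here $\sum_{j\ges2}X^{j-1}\les\nu$. By \eqref{eq:count} and \eqref{eq:gamma}, at most $N(k\zeta+\nu)\les2\nu N$ integers are bad for some $j\in\{2,\dots,k\}$.

\textbf{Case 2: $X>\nu(1-\lambda)$.} By \eqref{eq:count} and the choice of $J$, the exponents $J\les j\les k$ account for at most $N(k\zeta+\nu)$ bad integers. Now let $2\les j<J$. We have $N\asymp1/h$, and on $[\lambda N,N]$ we have $\phi_j''(m)=j(j-1)h(mh)^{j-2}\asymp h$, with constants depending only on $\lambda$. For each fixed $s\in\N$, van der Corput's estimate gives
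\[
\sum_{\lambda N\les m\les N}e^{2\pi is\phi_j(m)}=\mathcal{O}(h^{-1/2})=o(N),
\]
uniformly in $X$. By the Erd\H{o}s--Tur\'an inequality, the discrepancy of the numbers $\phi_j(m)$ tends to $0$ as $h\to0$, again uniformly in $X$. If $m$ is $j$-bad, then $\phi_j(m)$ has fractional part in $[0,K\gamma]$. So for small $h$ at most $(K\gamma+\nu/J)N$ integers are $j$-bad. Altogether there are at most $N(k\zeta+JK\gamma+2\nu)\les3\nu N$ bad integers.

For small $h$ the interval $[\lambda N,N]$ contains at least $4\nu N-1>3\nu N$ integers. In both cases a suitable $m$ exists.
\end{proof}

\subsection{The Cauchy Estimates}\label{app:cauchy}

\begin{proof}[Proof of Theorem \ref{thm:cauchy}]
Put $E=\|\wt Q-f\|_{[0,\lambda]}$, $D=\|f''\|_{[0,\lambda]}$, and $\gamma_1=\min\{\gamma_0,\gamma(1-\rho)/2\}$. Let $n\ges3$ and $k=n-1$. Take $b$ from Lemma \ref{lem:regular}, applied with $\gamma_1$, and let $a=b-h$.

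Every second difference inside $[0,\lambda]$ satisfies $|\Delta_\eta^2\wt Q|\les4E+\eta^2D$. We apply Lemma \ref{lem:kink} with $k$ and with $k+1$. Since $a\les b\les1$, this gives
\[
\max\big\{|H_n(a)|,\ a|H_{n+1}(a)|\big\}\les\frac{4KE}{\mu hb^k}+\frac{b^kD}h .
\]
Now $c_n=H_n(a)-aH_{n+1}(a)$ and $\lambda^4=\rho^{1/2}$. By \eqref{eq:bk},
\[
|c_n|\les\frac{8K}{\mu\gamma_1^3}\,h^{-2}\rho^{-n/2}E+2\gamma_1D .
\]
Multiplying by $\rho^n$, summing, and using \eqref{eq:h} proves Item (i).

For small $h$ there are three points of $h\Z\cap[0,\rho]$ at mutual distances at least $\rho/4$. At each of them $Q=\wt Q$, and so
\[
|c_0+c_1x+c_2x^2|\les E+\|f\|_{[0,\lambda]}+\sum_{n\ges3}|c_n|\rho^n .
\]
Lagrange interpolation bounds $|c_0|+|c_1|+|c_2|$ by a constant times the right-hand side. This proves Item (ii). Item (iii) is the case $f=0$.
\end{proof}

\subsection{Lenses and Their Accuracies}\label{app:lens}

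We begin with the construction behind our upper bounds for $\E_\ve$.

\begin{lemma}\label{lem:direct}
Let $\theta\in(0,1]$ and $r\in(0,1)$. Let $f$ be holomorphic on $r^{-1}\Lambda_\theta$, bounded by $A$ there, and real on $[-1,1]$. Then there is a real polynomial $Q$ of degree at most $\ln(1/\ve)/\ln(1/r)$ with
\[
\|f-\wt Q\|\les CA\ve^\theta ,
\]
where $C$ depends only on $\theta$, $r$, and $q$.
\end{lemma}

\begin{proof}
We first find a holomorphic function $g$ on the disc $|z|<1/r$ with
\begin{equation}\label{eq:split}
|g|\les CA\ve^{\theta-1}\qquad\text{and}\qquad\|f-g\|\les CA\ve^\theta .
\end{equation}
If $\theta=1$, we take $g=f$. Otherwise let $d=\pi\theta/4$ and $V(s)=f(r^{-1}\tanh s)$. This function is holomorphic and bounded by $A$ for $|\im s|<d$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\chi(\xi-j)=1$, and let $\psi(s)=\frac1{2\pi}\int\chi(\xi)e^{is\xi}\,d\xi$. Then $\psi$ is entire, and $|\psi(s)|\les C(1+|\re s|)^{-2}$ for $|\im s|\les2$. For $j\in\Z$ and $|\im s|<\pi/4$ define the holomorphic functions
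\[
V_j(s)=\int_\R V(u)\,e^{ij(s-u)}\,\psi(s-u)\,du .
\]
We move the line of integration to $\im u=-d'\operatorname{sgn}j$ and let $d'\uparrow d$. This gives
\[
|V_j(s)|\les CA\,e^{|j|(|\im s|-d)} .
\]
The Fourier transform of $V_j$ is $\chi(\cdot-j)\widehat V$, so $\sum_jV_j=V$ as tempered distributions on $\R$. By the last bound the convergence is uniform on $\R$. Let $W=\sum_{|j|\les\sigma}V_j$. Since $e^{-d\sigma}=\ve^\theta$ and $e^{\pi\sigma/4}=1/\ve$, summing geometric series gives $|V-W|\les CA\ve^\theta$ on $\R$, and $|W|\les CA\ve^{\theta-1}$ for $|\im s|<\pi/4$. Thus $g(z)=W(\artanh(rz))$ satisfies \eqref{eq:split}.

The Taylor coefficients of $g$ satisfy $|g_n|\les CA\ve^{\theta-1}r^n$. Let $Q$ be the sum of the terms $(\re g_n)z^n$ with $n\les\ln(1/\ve)/\ln(1/r)$. The omitted terms have $r^n<\ve$, and $f$ is real, so $\|f-Q\|\les CA\ve^\theta$. Finally, \eqref{eq:emul} and \eqref{eq:h} give $\|\wt Q-Q\|\les C\ve\cdot A\ve^{\theta-1}\sum_nnr^n\les CA\ve^\theta$.
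\end{proof}

For the lower bounds we pass from the grid to an interval, and from the interval to the disc.

\begin{lemma}\label{lem:sample}
Let $0<\rho<\rho'<1$, and let $h$ be sufficiently small in terms of $\rho$ and $\rho'$. Let $V$ be a real polynomial with $|V|\les h^{-3}$ for $|z|\les\rho'$ and $|V|\les m$ on $h\Z\cap[-\rho,\rho]$. Then
\[
\|V\|_{[-\rho,\rho]}\les2m+h^3\qquad\text{and}\qquad\|V'\|_{[-\rho,\rho]}\les C(m+h^3)\ln^2(1/h).
\]
\end{lemma}

\begin{proof}
By Cauchy's inequalities, a Taylor section $P$ of $V$ of degree $n\les C\ln(1/h)$ satisfies $|V-P|+|V'-P'|\les h^4$ on $I=[-\rho,\rho]$. Markov's inequality gives $\|P'\|_I\les n^2\|P\|_I/\rho$. Each point of $I$ is within $h$ of a point of $h\Z\cap I$. Hence $\|P\|_I\les m+h^4+hn^2\|P\|_I/\rho$, and for small $h$ we get $\|P\|_I\les2(m+h^4)$. Both claims follow.
\end{proof}

Suppose that $V$ is holomorphic near the closed upper or lower half of the disc $|z|\les\rho$. If $|V|\les m_0$ on $[-\rho,\rho]$ and $|V|\les m_1$ on the half-disc, then
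\begin{equation}\label{eq:two}
|V(z)|\les m_0^{1-\omega(z/\rho)}\,m_1^{\omega(z/\rho)}
\end{equation}
at all points of the half-disc with $|z|<\rho$. This is the two-constants theorem. It follows by applying Hadamard's three-lines theorem to $V(\rho\tanh s)$.

\begin{proof}[Proof of Theorem \ref{thm:lens}]
Under the hypothesis of Item (i), $f$ is holomorphic and bounded on $r^{-1}\Lambda_\theta$ for some $r<1$. Lemma \ref{lem:direct} then proves Item (i).

For Item (ii) we need nested grids. Choose $\ell\in\N$ with $(q-2)\ell\ges2$, and let $\ve_j=2^{-(q-2)\ell j}$ for large $j$. In the notation of Definition \ref{def:prd} we have $\alpha_{j+1}=2^{-\ell}\alpha_j$, so $h_j/h_{j+1}$ is an integer power of $2$. By \eqref{eq:h} it is bounded and greater than $1$. Hence $h_j\Z\subseteq h_{j+1}\Z$.

Choose $Q_j$ with $\|\wt Q_j-f\|\les C\ve_j^\theta$, where $\wt Q_j$ is formed with $\ve_j$, and let $D_j=Q_{j+1}-Q_j$. By \eqref{eq:emul}, $|D_j|\les C\ve_j^\theta$ on $h_j\Z\cap[-1,1]$. By Item (iii) of Theorem \ref{thm:cauchy}, $D_j=\mathcal{O}(\ve_j^{-1})$ on each disc of radius less than $1$ about the origin. Fix $\rho<1$. For large $j$, Lemma \ref{lem:sample} gives $|D_j|\les C\ve_j^\theta$ on $[-\rho,\rho]$, and \eqref{eq:two} gives
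\[
|D_j(z)|\les C\ve_j^{\theta-(1+\theta)\omega(z/\rho)}\qquad(|z|<\rho).
\]
So $Q_j$ converges locally uniformly on $\rho\Lambda_{\theta/(1+\theta)}$. The limit agrees with $f$ on the union of the grids, and hence on all of $(-\rho,\rho)$. As $\rho$ is arbitrary, $f$ is analytic on $(-1,1)$.

We may now use this $f$ in Item (ii) of Theorem \ref{thm:cauchy}. The bound on $|z|\les\rho$ improves to $|D_j|\les C\ve_j^{\theta-1}$, and \eqref{eq:two} gives
\[
|D_j(z)|\les C\ve_j^{\theta-\omega(z/\rho)} .
\]
Thus $Q_j$ converges locally uniformly on $\rho\Lambda_\theta$ for every $\rho<1$. These sets cover $\Lambda_\theta$, which proves Item (ii).

For Item (iii), suppose that $\|\wt Q_j-f\|=o(\ve_j)$ along some sequence $\ve_j\to0$. We show that $f$ is affine. In Item (i) of Theorem \ref{thm:cauchy} the numbers $\rho$ and $\gamma$ are arbitrary. So the part of $Q_j$ of degree at least $3$ tends to $0$ locally uniformly on the unit disc. By Item (ii) of that theorem the three remaining coefficients are bounded, and we may assume that they converge. Since $Q_j-f\to0$ uniformly on the grids, $f$ is a polynomial of degree at most $2$.

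Now let $0\les x\les h/3$. Lemma \ref{lem:prd} gives $0\les p_1(x)\les x$. Applying it again with $b=h$, $t=h-x$, and $v=0$, we get $p_2(x)=hp_1(x)-h\min\{h-x,p_1(x)\}=0$. Hence $p_n(x)=0$ for all $n\ges2$. The function $p_1$ has at most one breakpoint in $(0,h)$, so every $\wt Q$ is affine on an interval of length $h/6$. A second difference on that interval gives
\[
|f''|\,(h_j/12)^2\les4\|\wt Q_j-f\|=o(h_j^2).
\]
Thus $f''=0$, which proves Item (iii).

In Item (iv), Item (i) applies to every $\theta<\theta_f$ and gives the upper bound. For the lower bound, write $f=f_1/f_2$ with coprime real polynomials, and let $z_0$ be a pole with $\omega(z_0)=\theta_f$. By Item (iii), $\E_\ve(f)\ges c\ve$ for small $\ve$. Choose $Q$ with $\|\wt Q-f\|\les E:=2\E_\ve(f)$, and note that $2c\ve\les E\les2\|f\|$. The polynomial $V=f_2Q-f_1$ is $\mathcal{O}(E)$ on $h\Z\cap[-1,1]$. By Item (ii) of Theorem \ref{thm:cauchy}, it is $\mathcal{O}(E/\ve)$ on each disc of radius less than $1$ about the origin. For $|z_0|<\rho<1$, Lemma \ref{lem:sample} and \eqref{eq:two} give
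\[
0<|f_1(z_0)|=|V(z_0)|\les CE\,\ve^{-\omega(z_0/\rho)} .
\]
Since $\omega(z_0/\rho)\to\theta_f$ as $\rho\to1$, this proves Item (iv).
\end{proof}

\subsection{The Bandwidth and the Sharp Constants}\label{app:band}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Choose $d\in(0,\pi/4)$ and $r\in(1/2,1)$ with $\tau r^{-1}\tan d<d$, and let $\theta=4d/\pi$. Since
\[
\im\tanh(u+iv)=\frac{\sin2v}{\cosh2u+\cos2v},
\]
every $z\in r^{-1}\Lambda_\theta$ has $|\im z|\les r^{-1}\tan d$ and $|z|\les2$. As $\ve^\theta=e^{-d\sigma}$, Lemma \ref{lem:direct} gives
\[
\E_\ve(U)\les CA\exp\big(\sigma(\tau r^{-1}\tan d-d)\big).
\]
This proves Item (i).

For Item (ii) we may assume that the lower limit is a finite number $E$. After passing to a subsequence, there are $Q_j$ with $\|\wt Q_j-f_j\|\to E$. Then $\|\wt Q_j\|\les C\sigma_j$, and \eqref{eq:emul} gives
\begin{equation}\label{eq:grid}
|Q_j-f_j|\les E+o(1)\qquad\text{on }h_j\Z\cap[-1,1].
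\end{equation}
By Theorem \ref{thm:cauchy}, $Q_j=\mathcal{O}(\sigma_j/\ve_j)$ on each disc of radius less than $1$ about the origin. Fix $\rho<1$. Lemma \ref{lem:sample} gives $h_j\|Q_j'\|_{[-\rho,\rho]}\les Ch_j\sigma_j^3\to0$. We compare each point with a grid point at distance at most $h_j$, and use \eqref{eq:grid} and $\sigma_jh_j\to0$. This yields
\begin{equation}\label{eq:real}
|Q_j(x)|\les C(1+\sigma_j|x|)\quad(x\in[-\rho,\rho]),\qquad\limsup_{j\to\infty}|Q_j(t/\sigma_j)-g(t)|\les E\quad(t\in\R).
\end{equation}

Apply \eqref{eq:two} to $Q_j(z)/(\sigma_jz+i)$ on the upper half-disc, and to $Q_j(z)/(\sigma_jz-i)$ on the lower one. For $|z|<\rho\sigma_j$ we obtain
\[
|Q_j(z/\sigma_j)|\les C(1+|z|)\,(\sigma_j/\ve_j)^{\omega(z/(\rho\sigma_j))}.
\]
Near the origin $\omega(z)=\frac4\pi|\im z|+\mathcal{O}(|z|^3)$, and $\ln(\sigma_j/\ve_j)=(\frac\pi4+o(1))\sigma_j$. So the last factor tends to $e^{|\im z|/\rho}$, locally uniformly in $z$. By Montel's theorem, a subsequence of $Q_j(\cdot/\sigma_j)$ converges locally uniformly to an entire function $U$. For every $\rho<1$ this function satisfies $|U(z)|\les C_\rho(1+|z|)e^{|\im z|/\rho}$, so its exponential type is at most $1$. By \eqref{eq:real}, $\|U-g\|_\R\les E$. This proves Item (ii).
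\end{proof}

The corollary relies on three classical results.
\begin{enumerate}[label=(F\arabic*)]
\item If $U$ is entire of exponential type at most $\tau$ and bounded on $\R$, then $|U(z)|\les\|U\|_\R\,e^{\tau|\im z|}$ \citep[Theorem 6.2.4]{boas}.
\item (Favard, Akhiezer, Krein.) Every bounded $1$-Lipschitz function $g$ on $\R$ has $\dist_\tau(g)\les\pi/(2\tau)$ \citep[Chapter V]{akhiezer}.
\item (Bernstein.) $\dist_1(|t|)=\beta$; see \citet{lubinsky}.
\end{enumerate}
An approximant $U$ of a real function may be taken real on $\R$, by passing to $\frac12\big(U(z)+\overline{U(\bar z)}\big)$. We also need the following standard observation.

\begin{lemma}\label{lem:periodic}
Let $g\in C(\R)$ be real with period $2\pi/\kappa$, where $\kappa>1$. Then $\dist_1(g)\ges\frac12(\max g-\min g)$.
\end{lemma}

\begin{proof}
Let $U$ have type at most $1$, and let $\|U-g\|_\R=E<\infty$. By (F1), the averages $\frac1N\sum_{m=1}^NU(z+2\pi m/\kappa)$ are bounded by $Ce^{|\im z|}$. A subsequence converges locally uniformly to an entire function $U_*$. This function obeys the same bound, has period $2\pi/\kappa$, and satisfies $\|U_*-g\|_\R\les E$. Shifting the path of integration bounds its $m$-th Fourier coefficient by $Ce^{(1-|m|\kappa)y}$ for every $y>0$. So $U_*$ is constant, and $2E\ges\max g-\min g$.
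\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:constants}]
Item (ii) of Theorem \ref{thm:band} with $f_j(x)=\sigma_j|x|$, together with (F3), gives $\liminf\sigma\E_\ve(|x|)\ges\beta$. Conversely, let $\beta'>\beta$ and $\tau\in(0,1)$. Choose $U$ of type at most $1$, real on $\R$, with $\|U-|t|\|_\R\les\beta'$. Applying (F1) to $(U(z)-U(0))/z$ gives $|U(z)|\les C(1+|z|)e^{|\im z|}$. So Item (i) of Theorem \ref{thm:band} applies to $U(\tau\sigma z)/(\tau\sigma)$ with $A$ independent of $\ve$, and
\[
\E_\ve(|x|)\les\frac{\beta'}{\tau\sigma}+C\ve^c .
\]
Letting $\ve\to0$, and then $\beta'\to\beta$ and $\tau\to1$, proves Item (i).

Next let $f$ be $1$-Lipschitz. Since $p_0=1$, we may assume that $f(0)=0$. Extend $f$ to $\R$ by its values at $\pm1$, and let $\tau\in(0,1)$. By (F2) there is $U$ of type at most $\tau\sigma$, real on $\R$, with $\|f-U\|_\R\les\pi/(2\tau\sigma)+\ve$. For small $\ve$ we have $\|U\|_\R\les2$. Then (F1) and Item (i) of Theorem \ref{thm:band} give $\E_\ve(f)\les\pi/(2\tau\sigma)+\ve+C\ve^c$, uniformly in $f$.

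For the reverse inequality, let $\kappa>1$ and $g(t)=\kappa^{-1}\arcsin(\sin\kappa t)$. The function $x\mapsto g(\sigma x)/\sigma$ is $1$-Lipschitz. Item (ii) of Theorem \ref{thm:band} and Lemma \ref{lem:periodic} give $\liminf\E_\ve(g(\sigma x))\ges\pi/(2\kappa)$. Letting $\tau\to1$ and $\kappa\to1$ proves Item (ii).

In Item (iii), the case $\kappa<1$ is Item (i) of Theorem \ref{thm:band} with $\tau=\kappa$. If $\kappa>1$, then Item (ii) of that theorem and Lemma \ref{lem:periodic} show that the lower limit is at least $1$, while $Q=0$ has error $1$. This proves Item (iii).

Finally, $T_n(t/\sigma)=\cos\big(n\arcsin(t/\sigma)-n\pi/2\big)$. Along any sequence on which $n$ is constant modulo $4$, this converges locally uniformly to $\pm\cos\kappa t$ or $\pm\sin\kappa t$. So the case $\kappa>1$ of Item (iv) follows as in Item (iii).

Let $\kappa<1$. We have $|T_n(z)|\les e^{nG(z)}$, where $G$ is the continuous function on the plane given by $G(\sin\varphi)=|\im\varphi|$. Choose $d\in(0,\pi/4)$ with $\kappa<\cos d$, and let $\theta=4d/\pi$. For $|\im s|<d$ we have
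\[
\tanh s=\sin\varphi(s),\qquad\text{where}\qquad\varphi(s)=\int_0^s\frac{du}{\cosh u}.
\]
The function $\varphi$ is real on $\R$, and $|\cosh s|\ges\cos d$ in this strip. Hence $G\les d/\cos d$ on $\Lambda_\theta$. By continuity there is $r<1$ such that the supremum $G_*$ of $G$ on $r^{-1}\Lambda_\theta$ satisfies $\kappa G_*<d$. Lemma \ref{lem:direct} gives $\E_\ve(T_n)\les Ce^{nG_*-d\sigma}\to0$. This proves Item (iv).
\end{proof}

\subsection{The Chebyshev Recursion}\label{app:cheb}

\begin{proof}[Proof of Lemma \ref{lem:cheb}]
Let $N=\lfloor1/h\rfloor$ and $e_n=u_n-T_n$, so that $e_0=e_1=0$. As long as $|u_n|\les2$, Lemma \ref{lem:prd} gives $e_{n+1}=2xe_n-e_{n-1}+\xi_n$ with $|\xi_n|\les h^2/2$. In the solution $e_n$ of this recursion, $\xi_j$ is multiplied by the Chebyshev polynomial of the second kind of degree $n-1-j$, which is bounded by $n-j$ on $[-1,1]$. By induction, $\|e_n\|\les n^2h^2/4$ and $\|u_n\|\les2$ for all $n\les N$.

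Let $f=\sum_na_nT_n$ be $1$-Lipschitz. Then $f(\cos\varphi)$ is $1$-Lipschitz in $\varphi$, and Parseval's identity gives $\sum_nn^2a_n^2\les2$. By the Cauchy--Schwarz inequality and \eqref{eq:h},
\[
\Big\|f-\sum_{n\les N}a_nu_n\Big\|\les\sum_{n>N}|a_n|+\frac{h^2}4\sum_{n\les N}n^2|a_n|\les C\big(N^{-1/2}+h^2N^{3/2}\big)\les C\ve^{1/4}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akhiezer(1956)]{akhiezer}
Akhiezer, N.~I. (1956). \emph{Theory of Approximation}. Ungar, New York.

\bibitem[Boas(1954)]{boas}
Boas, R.~P. (1954). \emph{Entire Functions}. Academic Press, New York.

\bibitem[Elbr\"achter et~al.(2021)]{epgb}
Elbr\"achter, D., Perekrestenko, D., Grohs, P., and B\"olcskei, H. (2021). Deep neural network approximation theory. \emph{IEEE Transactions on Information Theory}, 67. arXiv:1901.02220.

\bibitem[Graham and Kolesnik(1991)]{gk}
Graham, S.~W. and Kolesnik, G. (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press.

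\bibitem[Grohs et~al.(2023)]{grohs}
Grohs, P., Hornung, F., Jentzen, A., and Zimmermann, P. (2023). Space-time error estimates for deep neural network approximations for differential equations. \emph{Advances in Computational Mathematics}, 49.

\bibitem[He et~al.(2022)]{hlx}
He, J., Li, L., and Xu, J. (2022). ReLU deep neural networks from the hierarchical basis perspective. \emph{Computers \& Mathematics with Applications}, 120. arXiv:2105.04156.

\bibitem[Kuipers and Niederreiter(1974)]{kn}
Kuipers, L. and Niederreiter, H. (1974). \emph{Uniform Distribution of Sequences}. Wiley, New York.

\bibitem[Lubinsky(2007)]{lubinsky}
Lubinsky, D.~S. (2007). On the Bernstein constants of polynomial approximation. \emph{Constructive Approximation}, 25:303--366.

\bibitem[Opschoor et~al.(2020)]{ops}
Opschoor, J.~A.~A., Petersen, P.~C., and Schwab, C. (2020). Deep ReLU networks and high-order finite element methods. \emph{Analysis and Applications}, 18:715--770.

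\bibitem[Opschoor and Schwab(2024)]{os}
Opschoor, J.~A.~A. and Schwab, C. (2024). Deep ReLU networks and high-order finite element methods II: Cheby\v{s}ev emulation. arXiv:2310.07261.

\bibitem[Rafi et~al.(2024)]{rpn}
Rafi, S., Padgett, J.~L., and Nakarmi, U. (2024). Towards an algebraic framework for approximating functions using neural network polynomials. arXiv preprint, February 2024.

\bibitem[Shen and Serkh(2023)]{shenserkh}
Shen, Z. and Serkh, K. (2023). On polynomial interpolation in the monomial basis. arXiv:2212.10519.

\bibitem[Stafney(1967)]{stafney}
Stafney, J.~D. (1967). A permissible restriction on the coefficients in uniform polynomial approximation to $C[0,1]$. \emph{Duke Mathematical Journal}, 34:393--396.

\bibitem[Stenger(1993)]{stenger}
Stenger, F. (1993). \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, New York.

\bibitem[Trefethen(2020)]{trefethen}
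Trefethen, L.~N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics}, 60:901--915.

\bibitem[Varga and Carpenter(1985)]{varga}
Varga, R.~S. and Carpenter, A.~J. (1985). On the Bernstein conjecture in approximation theory. \emph{Constructive Approximation}, 1:333--348.

\bibitem[Yarotsky(2017)]{yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

\end{thebibliography}
\end{document}
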